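# A Criterion for Strong Convergence in Coupled Systems of Primal–Dual Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Vũ's splitting algorithm for coupled systems of monotone inclusions, with fixed metrics and without relaxation. It converges strongly when the system is finite-dimensional, and also when it is linear. We ask which nonlinear operators can be coupled to every linear system without losing strong convergence. For semialgebraic maximally monotone operators on Euclidean spaces, we prove that an inequality of Brézis–Browder type, at the point of the graph selected by a solution, is necessary and sufficient. Semialgebraicity cannot be omitted. For an arbitrary maximally monotone operator on a Hilbert space, the same inequality is equivalent to a bound on the quadratic variation of the Abel means of the iterates, uniform over normalized linear couplings and bounded initial errors. For polyhedral functions and for the semidefinite cone, the criterion is strict complementarity. An application to multi-dictionary signal representation is given.

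**Keywords** coupled system · monotone inclusion · primal-dual algorithm · strong convergence · semialgebraic operator · strict complementarity

**Mathematics Subject Classification (2020)** 47H05 · 47H25 · 49M29 · 90C25

## 1 Introduction

In a coupled system of monotone inclusions, several operators act on their own Hilbert spaces and interact through linear or cocoercive terms [1, 2]. The algorithm of Vũ [1], which extends the primal-dual methods of [3–5], solves such systems by activating each operator separately. Its iterates converge weakly. Strong convergence is obtained in [1] when the cocoercive terms are demiregular, which in infinite dimension excludes systems where these terms vanish.

Strong convergence can fail for averaged iterations [6], subgradient flows [7], the proximal point algorithm [8], alternating projections [9] and the Douglas–Rachford algorithm [10, 11]. It can fail even for the Cesàro means of firmly nonexpansive iterates and of alternating projections [12, 13]. Each of these examples rests on an infinite-dimensional nonlinear object designed for the purpose.

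On the positive side, strong convergence holds for linear problems [14] and for odd averaged operators [15]. Brézis and Browder [16] replaced oddness by an inequality; see also [17] and, for semigroups, [18]. Quantitative results on ergodic means include a variation inequality for linear contractions [19] and metastability bounds under oddness-type assumptions [20]. In continuous time, [21] gives sufficient conditions for the strong stability of a passive linear system under a monotone feedback that is coercive at the origin.

The block structure of [1] suggests a different question. A finite-dimensional block converges strongly on its own, and so does a linear system. *For which operators does strong convergence survive every coupling with a linear system?* We call an operator *balanced* if it satisfies a version of the Brézis–Browder inequality on bounded subsets of its graph. Our main result, Theorem 4.1, is a converse to the sufficiency results above:

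- A semialgebraic maximally monotone operator preserves strong convergence under all linear couplings if and only if it is balanced.
- An arbitrary maximally monotone operator is balanced if and only if the Abel means of the iterates obey a variation bound that is uniform over these couplings. Finite-dimensional linear blocks suffice to test this.

Thus the nonlinear operator is given, and only the linear part is constructed. Testing a system against all passive interconnections is familiar from converse passivity theorems [22], which concern finite-gain stability. We are not aware of an earlier characterization of this kind for norm convergence.

Section 2 states the problem and analyzes unbalanced operators. Section 3 proves the sufficiency results, and Section 4 the characterization. Sections 5 and 6 treat minimization problems and dictionaries.

## 2 Problem Formulation and Technical Results

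### 2.1 Problem Formulation

**Problem 2.1** [1] Let $\mathcal H=\bigoplus_{i=1}^m\mathcal H_i$ and $\mathcal G=\bigoplus_{k=1}^s\mathcal G_k$ be real Hilbert spaces, let $z\in\mathcal H$, $r\in\mathcal G$, and let $L=(L_{k,i})\colon\mathcal H\to\mathcal G$ be bounded and linear. Let $A_i\colon\mathcal H_i\rightrightarrows\mathcal H_i$ and $B_k\colon\mathcal G_k\rightrightarrows\mathcal G_k$ be maximally monotone. Let $C=(C_i)\colon\mathcal H\to\mathcal H$ and $S=(S_k)\colon\mathcal G\to\mathcal G$ be $\beta$-cocoercive. Find $\bar p=(\bar x,\bar v)\in\mathcal K:=\mathcal H\oplus\mathcal G$ such that, for all $i$ and $k$,

$$z_i-(L^*\bar v)_i-C_i\bar x\in A_i\bar x_i,\qquad (L\bar x)_k-r_k-S_k\bar v\in B_k\bar v_k. \tag{1}$$

The set of solutions is $\Omega=\operatorname{zer}(\mathbf M+\mathbf Q)$, where

$$\mathbf M(x,v)=\Big(\prod_iA_ix_i-z+L^*v\Big)\times\Big(\prod_kB_kv_k+r-Lx\Big),\qquad \mathbf Q(x,v)=(Cx,Sv).$$

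Through (1), a solution selects a point in the graph of each $A_i$ and each $B_k$. We call these points, together with $(\bar x,C\bar x)$ and $(\bar v,S\bar v)$, the *active points*.

**Notation and background.** We follow [23] for monotone operators and convex analysis. Throughout, $\mathcal X$ is a real Hilbert space. The Abel means of a bounded sequence $(p_n)_{n\ge0}$ and their quadratic variation are

$$\hat p(t)=\frac1t\sum_{n\ge0}\Big(1-\frac1t\Big)^np_n\quad(t\ge1),\qquad \operatorname{Var}(\hat p)=\sup_{1\le t_0<\dots<t_J}\ \sum_{j<J}\|\hat p(t_{j+1})-\hat p(t_j)\|^2 .$$

Strong convergence of the Cesàro means implies that of $\hat p(t)$ as $t\to+\infty$. For $w=(y,u)$ and $w'=(y',u')$ in $\mathcal X\oplus\mathcal X$, set

$$[w,w']=\langle y\mid u'\rangle+\langle y'\mid u\rangle,\qquad \varepsilon(w)=\langle y\mid u\rangle .$$

Then $|[w,w']|\le\|w\|\|w'\|$ and $\varepsilon(w-w')=\varepsilon(w)+\varepsilon(w')-[w,w']$.

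An operator on $\mathcal X$ is *semialgebraic* if $\mathcal X$ is finite-dimensional and the graph is a finite union of sets defined by finitely many polynomial equations and inequalities. We use the curve selection lemma [24, Proposition 8.1.13]: if $a$ is in the closure of a semialgebraic set $E$, there is a real-analytic curve on $]-1,1[$ that maps $0$ to $a$ and $]0,1[$ into $E$.

### 2.2 Technical Results

Let $A\colon\mathcal X\rightrightarrows\mathcal X$ be maximally monotone, let $(\bar x,\bar u)\in\operatorname{gra}A$, and set $\Lambda=\operatorname{gra}A-(\bar x,\bar u)$. By monotonicity, $\varepsilon(w)\ge0$ and $[w,w']\le\varepsilon(w)+\varepsilon(w')$ on $\Lambda$.

**Definition 2.1** The operator $A$ is *balanced* at $(\bar x,\bar u)$ if, for every $\rho>0$, there exists $\kappa(\rho)\ge1$ such that

$$-[w,w']\le\kappa(\rho)\big(\varepsilon(w)+\varepsilon(w')\big)\quad\text{for all }w,w'\in\Lambda\text{ of norm at most }\rho. \tag{2}$$

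This is the counterpart for graphs of the condition in [16].

**Lemma 2.1** *The operator $A$ is balanced at $(\bar x,\bar u)$ in each of the following cases.*

*(a) $\Lambda=-\Lambda$, for instance if $\operatorname{gra}A$ is affine. Here $\kappa\equiv1$.*

*(b) For some closed subspace $W$ and some $c>0$, every $(y,u)\in\Lambda$ satisfies $\langle y\mid u\rangle\ge c(\|P_Wy\|+\|P_{W^\perp}u\|)$.*

*Proof.* (a): Apply monotonicity to $w$ and $-w'$. (b): Add $|\langle y\mid u'\rangle|\le\rho(\|P_Wy\|+\|P_{W^\perp}u'\|)$ to the symmetric inequality. □

The next quantity measures how far the segment $[0,w]$ is from $\Lambda$, in the sense of the enlargements of [25]:

$$\Psi(w)=\sup\{-\varepsilon(\tau w-w''):\ \tau\in[0,1],\ w''\in\Lambda\}\ge0 .$$

The *axial parts* of $(y,u)$ are $(y,0)$ and $(0,u)$.

**Lemma 2.2** *Let $w,w'\in\Lambda$. Let $\tilde w=w$ and $\tilde w'=w'$ or, if $A=\partial f$ with $f\in\Gamma_0(\mathcal X)$, let $\tilde w,\tilde w'$ be axial parts of $w,w'$. Then, for every $\tau\in[0,1]$,*

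$$\Psi(\tau\tilde w)\le\tau\varepsilon(w),\qquad 0\le\varepsilon(\tilde w)\le\varepsilon(w),\qquad[\tilde w,\tilde w']\le\varepsilon(w)+\varepsilon(w').$$

*Proof.* Let $w''=(y'',u'')\in\Lambda$. The first case follows from monotonicity and the identity

$$\varepsilon(\tau w-w'')=\tau\varepsilon(w-w'')+(1-\tau)\varepsilon(w'')-\tau(1-\tau)\varepsilon(w).$$

In the second case, set $D=f(\bar x+\cdot)-f(\bar x)-\langle\cdot\mid\bar u\rangle$. Then $\Lambda=\operatorname{gra}\partial D$, both $D$ and $D^*$ are nonnegative and vanish at $0$, and $\varepsilon(w)=D(y)+D^*(u)$. The subgradient inequality gives

$$-\varepsilon\big((\tau y,0)-w''\big)=\langle\tau y-y''\mid u''\rangle\le D(\tau y)\le\tau\varepsilon(w),$$

and $(0,\tau u)$ is treated with $D^*$. Finally, $\varepsilon(\tilde w)=0$ and $\langle y\mid u'\rangle\le D(y)+D^*(u')$. □

The failure of (2) provides only isolated pairs of points. We shall need a sequence in which each term interacts significantly with the next one and negligibly with all later ones. Set $\delta_k=2^{-k}$.

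**Definition 2.2** Let $1\le K<N\le+\infty$. A family $(w_k)_{K\le k\le N}$ in $\mathcal X\oplus\mathcal X$, indexed by integers, is a *chain* if, whenever the terms are defined,

$$\|w_k\|\le\delta_k^2,\qquad\omega_k:=-[w_k,w_{k+1}]>0,\qquad\omega_{k+1}\le\delta_k^2\omega_k, \tag{3}$$

$$\Psi(w_k)\le\delta_k\omega_k,\qquad|[w_k,w_l]|\le\delta_l^2\omega_k\quad\text{for }l=k\text{ and for }l\ge k+2. \tag{4}$$

It is *axial* if every $w_k$ has a zero component.

**Lemma 2.3** *Suppose that $A$ is not balanced at $(\bar x,\bar u)$. Then the following hold for all sufficiently large $K$.*

*(a) There is a chain for every finite $N>K$.*

*(b) If $A$ is semialgebraic, there is a chain with $N=+\infty$.*

*If $A=\partial f$, these chains can be taken axial.*

*Proof.* Fix $\rho$ for which no constant satisfies (2). Set $\tau_k=2^{-2k^2}$ and $\sigma_k=\tau_{k+1}/\tau_k=\delta_k^4/4$. For $l\ge k+2$,

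$$\tau_l/\tau_{k+1}\le\sigma_{l-1}=4\delta_l^4\le\delta_l^2. \tag{5}$$

(a): Given $\eta>0$, choose $w,w'\in\Lambda$ of norm at most $\rho$, and $\tilde w,\tilde w'$ as in Lemma 2.2, such that $\omega:=-[\tilde w,\tilde w']$ satisfies $\varepsilon(w)+\varepsilon(w')<\eta\omega$. Axial parts can be used, since one of the two terms of $-[w,w']$ is at least half of their sum.

Let $w_k=\tau_k\tilde w$ for even $k$ and $w_k=\tau_k\tilde w'$ for odd $k$. Then $\omega_k=\tau_k\tau_{k+1}\omega$, and (3) holds once $K$ is large in terms of $\rho$. For odd $l-k$, the second inequality in (4) follows from (5). The other left-hand sides in (4) are at most $2\eta\omega$ by Lemma 2.2. Hence (4) holds if $\eta$ is small in terms of $N$.

(b): The semialgebraic set

$$\big\{(\eta,w^1,w^2):\ \eta>0,\ w^i\in\Lambda,\ \|w^i\|\le\rho,\ \varepsilon(w^1)+\varepsilon(w^2)<-\eta[w^1,w^2]\big\}$$

has, by compactness, a point with $\eta=0$ in its closure. Curve selection gives analytic arcs $w^1(t),w^2(t)$, lying in $\Lambda$ for $t>0$, such that $[w^1(t),w^2(t)]$ has finite order $\ell\ge0$ at $0$ and $\varepsilon(w^i(t))=O(t^{\ell+1})$. Let $\tilde w^i=w^i$ or, if $A=\partial f$, choose axial parts whose bracket has order at most $\ell$. For $i,j\in\{1,2\}$, set

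$$X_i(t)=t\,\tilde w^i(t^2),\qquad H_{ij}(t,t')=-[X_i(t),X_j(t')].$$

Each $H_{ij}$ is analytic near the origin and divisible by $tt'$. Let $d$ be the least total degree of a monomial occurring in one of these four series, and let $P_{ij}$ be the part of degree $d$ of $H_{ij}$. Considering $H_{12}(t,t)$ shows that $d\le2\ell+2$. Lemma 2.2 therefore yields, for $0<t'\le t$,

$$\Psi(X_i(t))+|\varepsilon(X_i(t))|=O(t^{d+1}),\qquad H_{ij}(t,t')\ge-O(t^{d+1}). \tag{6}$$

In particular, $P_{ij}(1,\cdot)\ge0$ on $]0,1]$. Let $\nu_{ij}$ be the order at $0$ of this polynomial, with $\nu_{ij}=+\infty$ if $P_{ij}=0$. If $\nu_{ij}$ is finite, then $1\le\nu_{ij}\le d-1$ and the corresponding coefficient is positive.

Choose $i_1$ such that $P_{i_1j}\ne0$ for some $j$. Recursively, let $i_{k+1}$ minimize $j\mapsto\nu_{i_kj}$, and call the minimum $\nu_k$. It is always finite, because $P_{ij}\neq0$ implies $P_{ji}\ne0$. Set $w_k=X_{i_k}(\tau_k)$. For large $k$, for $l>k$ and $\sigma=\tau_l/\tau_k$, we have, with a uniform constant,

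$$-[w_k,w_l]=\tau_k^dP_{i_ki_l}(1,\sigma)+O(\tau_k^{d+1}\sigma).$$

Since $\tau_k$ tends to zero faster than every power of $\sigma_k$, the number $\omega_k$ lies between two positive constant multiples of $\tau_k^d\sigma_k^{\nu_k}$ for large $k$. For $l\ge k+2$, the minimality of $\nu_k$ and (5) give

$$|[w_k,w_l]|=O(\tau_k^d\sigma^{\nu_k}+\tau_k^{d+1}\sigma)=O(\omega_k\sigma/\sigma_k)=O(\delta_l^4\omega_k).$$

Moreover, $\|w_k\|=O(\tau_k)$ and $\omega_{k+1}=O(\tau_k^d\sigma_k^d)=O(\sigma_k\omega_k)$. By (6), $\Psi(w_k)+|[w_k,w_k]|=o(\delta_k^2\omega_k)$. Hence (3) and (4) hold from some index on. □

## 3 Algorithm and Convergence

We use [1, Algorithm 3.1] with fixed metrics, unit relaxation parameters and exact evaluations.

**Algorithm 3.1** Let $U_i$ and $V_k$ be bounded, self-adjoint, strongly positive operators on $\mathcal H_i$ and $\mathcal G_k$. Suppose that, for some $\zeta>1/(2\beta)$,

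$$\mathbf V\colon(x,v)\mapsto\big((U_i^{-1}x_i)_i-L^*v,\ (V_k^{-1}v_k)_k-Lx\big)\quad\text{satisfies}\quad\mathbf V\succcurlyeq\zeta\operatorname{Id}. \tag{7}$$

Given $p_0\in\mathcal K$, define the *orbit* $p_n=(x_n,v_n)$ by

$$\begin{aligned}x_{i,n+1}&=J_{U_iA_i}\big(x_{i,n}-U_i((L^*v_n)_i+C_ix_n-z_i)\big),\\ v_{k,n+1}&=J_{V_kB_k}\big(v_{k,n}+V_k((L(2x_{n+1}-x_n))_k-S_kv_n-r_k)\big).\end{aligned}$$

**Remark 3.1** The step-size condition of [1, Theorem 3.1] implies (7). The iteration is equivalent to

$$\mathbf V(p_{n-1}-p_n)\in\mathbf Mp_n+\mathbf Qp_{n-1}. \tag{8}$$

For the scalar product $\langle\cdot\mid\cdot\rangle_{\mathbf V}=\langle\mathbf V\cdot\mid\cdot\rangle$, this is the forward-backward method with unit step for the maximally monotone operator $\mathbf V^{-1}\mathbf M$ and the $\beta\zeta$-cocoercive operator $\mathbf V^{-1}\mathbf Q$. Hence the iteration map is nonexpansive for $\|\cdot\|_{\mathbf V}$ and, if $\Omega\ne\varnothing$, every orbit converges weakly to a point of $\Omega$ [23, Theorem 26.14].

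Part (a) of the next theorem adapts the classical argument of [15–17]. Part (b) is the estimate that has a converse for every maximally monotone operator.

**Theorem 3.1** *Suppose that, for some $\bar p\in\Omega$, each of the operators $A_i$, $B_k$, $C$, $S$ is balanced at its active point. Let $(p_n)$ be an orbit and set $\theta=(2\beta\zeta)^{-1/2}<1$. Then the graph points visited by the orbit form a bounded set, so that (2) holds on them with a common constant $\kappa$, and the following hold.*

*(a) $(p_n)$ converges strongly to a point of $\Omega$.*

*(b) $\displaystyle\zeta\operatorname{Var}(\hat p)\le\Big(1+\frac{\kappa+1}{1-\theta}\Big)\|p_0-\bar p\|_{\mathbf V}^2$.*

*Proof.* After translating, and moving the constant $\mathbf Q\bar p$ from $\mathbf Q$ to $\mathbf M$, we may assume that $\bar p=0$, $\mathbf Q0=0$ and $0\in\mathbf M0$. For $n\ge1$, set $d_n=p_{n-1}-p_n$, $q_n=\mathbf Qp_{n-1}$, $m_n=\mathbf Vd_n-q_n\in\mathbf Mp_n$, and

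$$\varepsilon_n=\langle m_n\mid p_n\rangle+\langle q_n\mid p_{n-1}\rangle\ge\beta\|q_n\|^2,\qquad\eta_n=\varepsilon_n+\tfrac12\|d_n\|_{\mathbf V}^2 .$$

For all $n,l\ge1$,

$$|\langle q_n\mid d_l\rangle|\le\theta\sqrt{2\varepsilon_n}\,\|d_l\|_{\mathbf V}\le\theta\big(\varepsilon_n+\tfrac12\|d_l\|_{\mathbf V}^2\big). \tag{9}$$

Consequently,

$$\|p_{n-1}\|_{\mathbf V}^2-\|p_n\|_{\mathbf V}^2=2\eta_n-2\langle q_n\mid d_n\rangle\ge2(1-\theta)\eta_n. \tag{10}$$

Thus $(p_n)$, $(q_n)$ and $(m_n)$ are bounded, and $2\sum_n\eta_n\le\|p_0\|_{\mathbf V}^2/(1-\theta)$.

The forms $[\cdot,\cdot]$ and $\varepsilon$ are additive over blocks, and the skew term $(L^*v,-Lx)$ contributes to neither. Hence (2) holds with constant $\kappa$ for the pairs $(p_n,m_n)$, and also for the pairs $(p_{n-1},q_n)$. Adding these inequalities and using (9), we obtain

$$\langle d_n\mid p_l\rangle_{\mathbf V}+\langle d_l\mid p_n\rangle_{\mathbf V}\ge-(\kappa+1)(\eta_n+\eta_l). \tag{11}$$

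(a): By (11), $\langle p_n\mid p_l\rangle_{\mathbf V}-\langle p_{n-1}\mid p_{l-1}\rangle_{\mathbf V}\le(\kappa+2)(\eta_n+\eta_l)$. For $n\ge N$ and $h\ge0$, summation gives

$$\langle p_n\mid p_{n+h}\rangle_{\mathbf V}\le\langle p_N\mid p_{N+h}\rangle_{\mathbf V}+2(\kappa+2)\sum_{i>N}\eta_i .$$

Let $p^*\in\Omega$ be the weak limit. Letting $n$, $h$ and $N$ tend to infinity in this order, and using $d_n\to0$, we get $\lim\|p_n\|_{\mathbf V}^2\le\|p^*\|_{\mathbf V}^2$. Hence $p_n\to p^*$.

(b): Let $1\le t<t'$ and $\chi_n=(1-1/t')^n-(1-1/t)^n\ge0$. Since $\chi_0=0$,

$$\sum_{n\geq1}\chi_n=t'-t,\qquad\sum_{n\geq1}\chi_np_n=t'\hat p(t')-t\hat p(t),\qquad\sum_{n\geq1}\chi_nd_n=\hat p(t)-\hat p(t').$$

Multiplying (11) by $\chi_n\chi_l$ and summing over $n$ and $l$ gives

$$\frac{t'+t}{t'-t}\,\|\hat p(t)-\hat p(t')\|_{\mathbf V}^2\le\|\hat p(t)\|_{\mathbf V}^2-\|\hat p(t')\|_{\mathbf V}^2+2(\kappa+1)\sum_n\chi_n\eta_n .$$

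The factor on the left exceeds $1$. Along any $t_0<\dots<t_J$, the right-hand sides telescope to at most $\|p_0\|_{\mathbf V}^2+2(\kappa+1)\sum_n\eta_n$. □

**Remark 3.2** Assertion (a) persists under absolutely summable errors. By nonexpansiveness, the tail of an inexact orbit after index $N$ stays within $o(1)$ of the exact orbit started at $p_N$, so it is a Cauchy sequence.

## 4 Characterization by Linear Couplings

Let $A$ and $(\bar x,\bar u)$ be as in Section 2.2.

**Definition 4.1** A *linear coupling* of $A$ at $(\bar x,\bar u)$ is an instance of Problem 2.1, together with a solution $\bar p$, such that:

- one of the operators $A_i$, $B_k$ is $A$, with active point $(\bar x,\bar u)$;
- the other operators $A_i$, $B_k$ have linear graphs;
- $C=0$, $S=0$ and $\|L\|\le1/2$.

Its orbits are those of Algorithm 3.1 with identity metrics. Thus $\frac12\operatorname{Id}\preccurlyeq\mathbf V\preccurlyeq\frac32\operatorname{Id}$, and $\beta$ is arbitrary.

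If $A=\partial f$, examples are the optimality systems of the problems

$$\underset{x_1,\,x_2}{\text{minimize}}\ \ f(x_1)-\langle x_1\mid\bar u\rangle\quad\text{subject to}\quad L_1(x_1-\bar x)+L_2x_2=0. \tag{12}$$

We now turn a chain into a coupling. As in [7, 9], the orbit follows quarter circles through an orthonormal sequence. Here it is steered by a skew operator interpolated from the chain.

**Proposition 4.1** *There is an absolute constant $K_0$ with the following property. For every chain with $K\ge K_0$, there exist a linear coupling, an orthonormal family $(e_k)$, and increasing numbers $t_k\ge2^k$ such that the orbit starting at $\bar p+e_K$ satisfies*

$$\|\hat p(t_k)-\bar p-e_k\|\le1/5\qquad(K\le k<N). \tag{13}$$

*If $N$ is finite, the linear blocks are finite-dimensional. If the chain is axial, there can be just two linear blocks, one primal and one dual, both with zero operator. In that case $A$ can be placed on either side, and the $e_k$ are alternately primal and dual.*

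*Proof.* The data $z$ and $r$ absorb translations, so assume that $(\bar x,\bar u)=(0,0)$. We shall take $z$, $r$ and $\bar p$ equal to zero. Write $w_k=(y_k,u_k)$. All constants in $O(\cdot)$ are absolute.

*Step 1: a skew operator.* Order the indices $\alpha=(k,i)$, with $K\le k<N$ and $i\in\{0,1\}$, lexicographically, and write $\delta_\alpha=\delta_k$, $\omega_\alpha=\omega_k$. Let $\mathcal E$ be a Hilbert space with an orthonormal basis consisting of vectors $e_k$ $(K\le k\le N)$ and $g_\alpha$. In $\mathcal K=\mathcal X\oplus\mathcal E$, set

$$a_{k,0}=y_k+e_k,\qquad b_{k,0}=-u_k-\omega_ke_{k+1},\qquad a_{k,1}=e_{k+1},\qquad b_{k,1}=\omega_ke_k .$$

We want a skew operator that approximately maps $a_\alpha$ to $b_\alpha$. The obstructions are the numbers $q_{\alpha\gamma}=\langle a_\alpha\mid b_\gamma\rangle+\langle a_\gamma\mid b_\alpha\rangle$. For $\alpha=(k,i)\le\gamma=(l,j)$, direct computation gives

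$$q_{\alpha\gamma}=\begin{cases}-[w_k,w_l],&i=j=0,\ l\ne k+1,\\ \omega_{k+1},&i=j=1,\ l=k+1,\\ 0,&\text{otherwise.}\end{cases}$$

The entry with $i=j=0$ and $l=k+1$ vanishes precisely because $\omega_k=-[w_k,w_{k+1}]$. By (3), (4) and $\omega_k\le\delta_k^2\delta_{k+1}^2$,

$$|q_{\alpha\gamma}|\le4\delta_\gamma^2\omega_\alpha\quad(\alpha\le\gamma),\qquad|\langle b_\alpha\mid a_\gamma\rangle|\le2\delta_\alpha^2\delta_\gamma^2\quad(\alpha<\gamma).$$

Define

$$c_\gamma=b_\gamma+\sum_{\alpha<\gamma}\frac{\langle b_\alpha\mid a_\gamma\rangle}{\delta_\alpha}g_\alpha,\qquad Rp=\sum_\gamma\frac{\langle g_\gamma\mid p\rangle c_\gamma-\langle c_\gamma\mid p\rangle g_\gamma}{\delta_\gamma}.$$

Since $\|c_\gamma\|=O(\delta_\gamma^2)$, the operator $R$ is bounded and skew, with $\|R\|=O(\delta_K)$. It maps $\mathcal X$ into $\mathcal E$. Only $\gamma=(k-1,0)$ and $\gamma=(k,1)$ contribute to $Re_k$, so $\|Re_k\|=O(\delta_k)$.

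Put $\tilde a_\alpha=a_\alpha+\delta_\alpha g_\alpha$. Then $\langle c_\gamma\mid\tilde a_\alpha\rangle$ equals $\langle b_\gamma\mid a_\alpha\rangle$ for $\gamma\le\alpha$, and $q_{\alpha\gamma}$ for $\gamma>\alpha$. Hence

$$R\tilde a_\alpha=b_\alpha-\frac{q_{\alpha\alpha}}{2\delta_\alpha}g_\alpha-\sum_{\gamma>\alpha}\frac{q_{\alpha\gamma}}{\delta_\gamma}g_\gamma=b_\alpha+O(\delta_\alpha\omega_\alpha). \tag{14}$$

*Step 2: the coupling.* In general, take $\mathcal H=\mathcal X$, $\mathcal G=\mathcal E$, $A_1=A$, $L=-R|_{\mathcal X}$, and the skew operator $B_1=P_{\mathcal E}R|_{\mathcal E}$.

If the chain is axial, give $\mathcal X$ type 0, and give $e_k$ type 0 if $u_k=0$ and type 1 otherwise. These types alternate because $\omega_k\ne0$. Each $a_\alpha$ then has a single type, and $b_\alpha$ has the opposite one. Give $g_\alpha$ the type of $a_\alpha$. Then $c_\gamma$ and $g_\gamma$ have opposite types, so $R$ maps each of the two closed subspaces spanned by one type into the other. Call either of them $\mathcal H$ and the other $\mathcal G$, set $L=-R|_{\mathcal H}$, and put the zero operator on the two blocks other than $\mathcal X$.

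In both cases $\mathbf M=A\circ P_{\mathcal X}+R$, and $\|L\|\le1/2$ for large $K$. Each $e_k$ lies in $\mathcal H$ or in $\mathcal G$, so $\|\mathbf Ve_k-e_k\|\le\|Re_k\|$. Therefore

$$\tilde a_{k,i}=e_{k+i}+O(\delta_k),\qquad\mathbf V\tilde a_{k,i}=e_{k+i}+O(\delta_k). \tag{15}$$

*Step 3: an approximate orbit.* Set $n_k=\lceil\pi/(2\omega_k)\rceil$, $h_k=\pi/(2n_k)=\omega_k+O(\omega_k^2)$, and $T_k=\sum_{K\le l<k}n_l$. Let $\tilde p_0=e_K$. For $n=T_k+j$ with $1\le j\le n_k$, let

$$\tilde p_n=\cos(jh_k)\tilde a_{k,0}+\sin(jh_k)\tilde a_{k,1},\qquad\tilde m_n=\cos(jh_k)u_k+R\tilde p_n,\qquad\psi_n=\Psi(w_k).$$

Since $R$ is skew and $P_{\mathcal X}\tilde p_n=\cos(jh_k)y_k$, the definition of $\Psi$ gives

$$\langle p-\tilde p_n\mid p'-\tilde m_n\rangle\ge-\psi_n\qquad\text{for all }(p,p')\in\operatorname{gra}\mathbf M. \tag{16}$$

By (14) and (15), both $\tilde m_n$ and $\mathbf V(\tilde p_{n-1}-\tilde p_n)$ equal

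$$\omega_k\big(\sin(jh_k)e_k-\cos(jh_k)e_{k+1}\big)+O(\delta_k\omega_k),$$

except that, for $j=1$, the second vector has the additional term $\mathbf V(\tilde p_{T_k}-\tilde a_{k,0})=O(\delta_k)$. Set $f_n=\mathbf V(\tilde p_{n-1}-\tilde p_n)-\tilde m_n$. Since $n_k\omega_k=O(1)$, these estimates and (4) give

$$\sum_n\|f_n\|=O(\delta_K),\qquad\sum_n\psi_n=O(\delta_K).$$

*Step 4: the exact orbit.* Let $p_0=e_K$ and $\Delta_n=\|p_n-\tilde p_n\|_{\mathbf V}$. From (8) and (16),

$$\Delta_n^2\le\Delta_n\big(\Delta_{n-1}+\sqrt2\|f_n\|\big)+\psi_n,\quad\text{hence}\quad\Delta_n^2\le\big(\Delta_{n-1}+\sqrt2\|f_n\|\big)^2+2\psi_n .$$

By induction,

$$\Delta_n\le\sqrt2\sum_{i\le n}\|f_i\|+\Big(2\sum_{i\le n}\psi_i\Big)^{1/2}=O\big(\sqrt{\delta_K}\big).$$

Also, $\|p_n\|\le\sqrt3$ for all $n$, by nonexpansiveness. It follows that, for $K\le k<N$,

$$\|p_{T_k+j}-e_k\|=O\big(\sqrt{\delta_K}+j\omega_k\big)\qquad(j\ge0). \tag{17}$$

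For $j>n_k$, this uses only boundedness and $j\omega_k\ge\pi/2$.

*Step 5: the means.* Set $t_k=\delta_k/\omega_k$. By (3), these numbers increase, $t_k\ge2^k$, and $T_k=O(\delta_k^2/\omega_k)$. The probability weights defining $\hat p(t_k)$ have mean $t_k-1$, and give mass at most $T_k/t_k=O(\delta_k)$ to $\{n<T_k\}$. Averaging (17), we obtain $\|\hat p(t_k)-e_k\|=O(\sqrt{\delta_K})$. This proves (13) for large $K$. □

We arrive at the main result.

**Theorem 4.1** *Let $A\colon\mathcal X\rightrightarrows\mathcal X$ be maximally monotone and let $(\bar x,\bar u)\in\operatorname{gra}A$. Consider the following properties, where all couplings are linear couplings of $A$ at $(\bar x,\bar u)$.*

*(a) $A$ is balanced at $(\bar x,\bar u)$.*

*(b) For every $\rho>0$, $\operatorname{Var}(\hat p)$ is bounded uniformly over all couplings and all orbits with $\|p_0-\bar p\|\le\rho$.*

*(c) For some $\rho>0$, such a bound holds over the couplings whose linear blocks are finite-dimensional.*

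*(d) Every orbit of every coupling converges strongly.*

*(e) The Cesàro means of every orbit of every coupling converge strongly.*

*Then (a) ⇔ (b) ⇔ (c) ⇒ (d) ⇒ (e). If $A$ is semialgebraic, all five properties are equivalent. If $A=\partial f$ with $f\in\Gamma_0(\mathcal X)$, these conclusions remain true when only couplings of the form (12) are admitted.*

*Proof.* (a) ⇒ (d): Apply Theorem 3.1(a) and Lemma 2.1(a). The implications (d) ⇒ (e) and (b) ⇒ (c) are clear.

(a) ⇒ (b): With $\mathbf Q=0$, (10) gives $\|p_n-\bar p\|\le\sqrt3\rho$ and $\|\mathbf Vd_n\|\le3\rho/2$. Since $\|L\|\le1/2$, the visited points of $\Lambda$ have norm at most $3\rho$. Theorem 3.1(b), with $\zeta=1/2$ and $\beta\to+\infty$, yields

$$\operatorname{Var}(\hat p)\le3\big(\kappa(3\rho)+2\big)\rho^2 .$$

(c) ⇒ (a): Assume that $(\bar x,\bar u)=(0,0)$ and that (a) fails. For any $\rho>0$, the operator $\rho^{-1}A(\rho\,\cdot)$ is not balanced either. Apply Lemma 2.3(a) and Proposition 4.1 to it. The means in (13) are at mutual distance at least $\sqrt2-2/5>1$. Multiplying the orbit by $\rho$ gives an orbit of a coupling of $A$ with $\|p_0\|=\rho$ and $\operatorname{Var}(\hat p)\ge\rho^2(N-K-1)$. Since $N$ is arbitrary, (c) fails.

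(e) ⇒ (a) for semialgebraic $A$: If (a) fails, Lemma 2.3(b) and Proposition 4.1 give an orbit whose Abel means do not converge strongly. Then its Cesàro means do not converge strongly.

If $A=\partial f$, use axial chains and place $A$ on the primal side. □

Semialgebraicity cannot be dropped from (d) ⇒ (a), even on the real line.

**Example 4.1** For $j\ge2$, let $a_j=2^{-6^j}$. Let $A\colon\mathbb R\rightrightarrows\mathbb R$ be the maximally monotone operator whose graph follows the left and top edges of each square $[a_j,ja_j]^2$, and the diagonal elsewhere. At $(0,0)$, property (d) holds and (a) fails.

*Proof.* For $w=(a_j,ja_j)$ and $w'=-\sqrt j\,(a_j,a_j)$, we have $-[w,w']\ge\frac{\sqrt j}{2}(\varepsilon(w)+\varepsilon(w'))$. Thus (a) fails.

Take an orbit of a coupling, with weak limit $p^*$, and use the notation of the proof of Theorem 3.1. Inequality (10) does not use balance and still holds. Let $(y_n,y_n+b_n)$ be the visited points of $\operatorname{gra}A$. Then $b_n\ge0$, $y_nb_n\ge0$ and $y_n^2+y_nb_n\le\varepsilon_n$, so $(y_n)\in\ell^2$. Lemma 2.1(a), applied to the linear blocks, gives

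$$\langle p_n\mid p_l\rangle_{\mathbf V}-\langle p_{n-1}\mid p_{l-1}\rangle_{\mathbf V}\le\eta_n+\eta_l+|y_n|b_l+|y_l|b_n. \tag{18}$$

Fix $j$ and split $b_n=b_n'+b_n''$, where $b_n'=b_n$ if $y_n\ge a_j$ and $b'_n=0$ otherwise. Then $\sum_nb_n'=O(1/a_j)$ and $b_n''\le(j+1)a_j^6$.

Let $J=a_j^{-3}$. Put $l=n+h$ in (18), sum over $N<n\le J^3$, and average over $J<h\le2J$. By the Cauchy–Schwarz inequality, $b'$ contributes $O(a_j^{-1}J^{-1/2})$ and $b''$ contributes $O(ja_j^6J^{3/2})$. Both tend to zero as $j\to+\infty$.

The sequence $(\|d_n\|_{\mathbf V})$ is nonincreasing and square summable, so $\|p_{J^3+h}-p_{J^3}\|=O(J^{-1/2})$. Letting $j\to+\infty$, we obtain

$$\lim\|p_n\|_{\mathbf V}^2\le\langle p_N\mid p^*\rangle_{\mathbf V}+2\sum_{n>N}\eta_n .$$

Letting $N\to+\infty$ proves that $p_n\to p^*$. □

## 5 Application to Minimization Problems

The criterion can be evaluated explicitly for standard potentials.

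**Corollary 5.1** *Let $\mathcal X$ be finite-dimensional, let $f\in\Gamma_0(\mathcal X)$, and let $\bar u\in\partial f(\bar x)$. In each case below, the five properties of Theorem 4.1 for $A=\partial f$ are equivalent to the stated condition.*

*(a) $f$ is polyhedral: $\bar u\in\operatorname{ri}\partial f(\bar x)$.*

*(b) $f$ is the indicator of the positive semidefinite cone in a space of symmetric matrices: $\bar x-\bar u$ is positive definite.*

*(c) $\mathcal X=\mathbb R$, $\bar x=0$, and $f(x)=\max\{x,0\}^a+\max\{-x,0\}^b$ with rational $a,b>1$: $a=b$.*

*Proof.* These operators are semialgebraic, so it suffices to test (2).

(a): Let $D$ be as in the proof of Lemma 2.2. Near $0$, it coincides with the support function of $\partial D(0)=\partial f(\bar x)-\bar u$.

Suppose that $0\in\operatorname{ri}\partial D(0)$, and set $W=\operatorname{span}\partial D(0)$. For some $c>0$, we have $D\ge c\|P_W\cdot\|$, and $D$ vanishes on the ball of radius $c$ in $W^\perp$. The latter gives $D^*\ge c\|P_{W^\perp}\cdot\|$, and Lemma 2.1(b) applies.

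Otherwise, proper separation gives $y$ such that $\langle y\mid\cdot\rangle\le0$ on $\partial D(0)$, with strict inequality at some $u\in\partial D(0)$. After scaling $y$, we have $D(y)=0$. The points $(y,0)$ and $(0,u)$ lie in $\Lambda$ and violate (2).

(b): The graph consists of the pairs $(X,-Z)$ with $X,Z\succcurlyeq0$ and $XZ=0$. Write $(\bar x,\bar u)=(\bar X,-\bar Z)$. If $\bar X+\bar Z$ has a null vector $h\neq0$, the points $(hh^\top,0)$ and $(0,-hh^\top)$ of $\Lambda$ violate (2).

Otherwise, let $P$ be the projector onto $\operatorname{ran}\bar X$, so that $I-P$ projects onto $\operatorname{ran}\bar Z$. For $w=(X-\bar X,\bar Z-Z)\in\Lambda$, we have $\varepsilon(w)=\langle X\mid\bar Z\rangle+\langle\bar X\mid Z\rangle$. For a second point $w'\in\Lambda$,

$$\langle X-\bar X\mid Z'-\bar Z\rangle\le\langle X\mid Z'\rangle=\|X^{1/2}Z'^{1/2}\|_F^2\le2\|X\|\langle P\mid Z'\rangle+2\|Z'\|\langle X\mid I-P\rangle .$$

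On bounded sets, the right-hand side is $O(\varepsilon(w)+\varepsilon(w'))$. Adding the symmetric inequality gives (2).

(c): If $a=b$, use Lemma 2.1(a). If, say, $a<b$, take $w=(t,at^{a-1})$ and $w'=-(t^{a/b},bt^{a-a/b})$ with $t\downarrow0$. Then $\varepsilon(w)+\varepsilon(w')=(a+b)t^a$, whereas $-[w,w']\ge at^{a-1+a/b}$. □

**Remark 5.1**

(a) When the condition fails, Proposition 4.1 gives a problem (12) on which neither the primal nor the dual Cesàro means converge strongly. For $a=4$ and $b=6$, the only nonlinear ingredient of that problem is a strictly convex $C^3$ function of one real variable.

(b) In the positive direction, Theorem 3.1 allows finitely many polyhedral and semidefinite blocks, combined with convex quadratic terms and linear equations in any Hilbert spaces. One strictly complementary solution suffices, and it need not be the limit.

## 6 Multi-dictionary Signal Representation

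Thresholding over an orthonormal basis converges strongly when the thresholds are bounded away from zero [26, 27]. For general dictionaries, [1, Section 6] proves weak convergence, and strong convergence of those components whose soft constraint set is $\{0\}$. We consider the following weighted $\ell^1$ case of that model.

**Problem 6.1** For $1\le i\le m$, let $(o_{i,j})_{j\in\mathbb K}$, with $\mathbb K\subset\mathbb N$, be unit vectors in $\mathcal X$ such that $F_i\colon x\mapsto(\langle x\mid o_{i,j}\rangle)_j$ is bounded from $\mathcal X$ to $\ell^2(\mathbb K)$. Let $z_i\in\mathcal X$, and let the weights satisfy $\inf_{i,j}\lambda_{i,j}>0$. For $m<k\le s$, let $R_k\colon\mathcal X^m\to\mathcal G_k$ be bounded and linear, let $r_k\in\mathcal G_k$, and let $\beta_k>0$. Let $E\subset\mathcal X^m$ be a product of closed affine subspaces and let $\gamma>0$. The problem is to

$$\underset{x\in\mathcal X^m}{\text{minimize}}\ \ \sum_{i,j}\lambda_{i,j}|\langle x_i\mid o_{i,j}\rangle|-\sum_i\langle x_i\mid z_i\rangle+\sum_{k>m}\beta_k\|R_kx-r_k\|+\frac\gamma2d_E(x)^2 .$$

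Its primal-dual system is Problem 2.1 with $A_i=0$, $C=\gamma(\operatorname{Id}-P_E)$, $S=0$ and $Lx=((F_ix_i)_i,(R_kx)_k)$. For $i\le m$, we take $r_i=0$, and $B_i$ is the normal cone operator of the box $\{\xi\in\ell^2(\mathbb K):|\xi_j|\le\lambda_{i,j}\text{ for all }j\}$. For $k>m$, $B_k$ is that of the closed ball with center $0$ and radius $\beta_k$.

**Corollary 6.1** *Suppose that this system has a solution $(\bar x,(\bar\xi_i)_{i\le m},(\bar v_k)_{k>m})$ such that, for all $i,j,k$,*

$$\langle\bar x_i\mid o_{i,j}\rangle=0\ \Rightarrow\ |\bar\xi_{i,j}|<\lambda_{i,j},\qquad R_k\bar x=r_k\ \Rightarrow\ \|\bar v_k\|<\beta_k. \tag{19}$$

*Then every orbit of Algorithm 3.1 converges strongly.*

*Proof.* The operators $A_i$, $C$ and $S$ are affine. By Theorem 3.1, it remains to check the boxes and the balls.

Fix a box and drop the index $i$. Its active point is $(\bar\xi,\bar u)$ with $\bar u=F\bar x$. The set $J=\{j:|\bar\xi_j|=\lambda_j\}$ is finite. By (19), there is $c>0$ such that $|\bar u_j|\ge c$ on $J$ and $\lambda_j-|\bar\xi_j|\ge c$ outside $J$. For a graph point $(\xi,u)$, the product $(\xi_j-\bar\xi_j)(u_j-\bar u_j)$ is therefore at least $c|\xi_j-\bar\xi_j|$ on $J$, and at least $c|u_j-\bar u_j|$ outside $J$. Lemma 2.1(b) applies with $W=\ell^2(J)$.

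Fix a ball. If $\bar v$ is an interior point, Lemma 2.1(b) applies with $W=\{0\}$. Otherwise, by (19), the active point is $(\bar v,\bar t\bar v)$ with $\bar t>0$. Graph points have the form $(v,tv)$ with $t=\|tv\|/\beta_k$, and the corresponding $w\in\Lambda$ satisfies

$$\varepsilon(w)\ge\bar t\langle\bar v-v\mid\bar v\rangle\ge\tfrac{\bar t}2\|v-\bar v\|^2 .$$

Hence, on bounded sets,

$$\langle v-\bar v\mid t'v'-\bar t\bar v\rangle=t'\langle v-\bar v\mid v'-\bar v\rangle+(t'-\bar t)\langle v-\bar v\mid\bar v\rangle=O\big(\varepsilon(w)+\varepsilon(w')\big),$$

which gives (2). □

**Remark 6.1** No lower frame bound and no closed range assumption is needed. However, (19) cannot be omitted. By Corollary 5.1(a), the normal cone operator of $[-1,1]$ is not balanced at $(1,0)$. Apply Lemma 2.3(b) and Proposition 4.1 with this operator on the dual side. We obtain an orbit for the problem of minimizing $|L_1x|-L_1x$ subject to $L_2x=0$, whose primal part does not converge strongly.

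Here $L_1\neq0$, since otherwise the primal iterates would be those of a linear system. Write $L_1=\lambda\langle\cdot\mid o\rangle$ with $\lambda>0$ and $\|o\|=1$. The iterates of the multiplier of $L_2x=0$ have norm at most $\sqrt3$, so replacing that constraint by the penalty $2\|L_2x\|$ leaves the orbit unchanged. Multiplying the first dual variable by $\lambda$ gives an orbit for Problem 6.1 with the single atom $o$, with $E=\mathcal X$ and $V_1=\lambda^2$.

## 7 Conclusions

For the unrelaxed algorithm with fixed metrics, inequality (2) characterizes the maximally monotone operators whose linear couplings obey a uniform variation bound. Among semialgebraic operators, it also characterizes those whose linear couplings always converge strongly. Necessity refers to the class of all couplings; an individual system may converge strongly without (2). By Example 4.1, a criterion for strong convergence valid for all maximally monotone operators would have to be weaker than (2). We leave it open, together with the extension to variable metrics.
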